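# A Speed Limit for Amortized Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized inference can learn proposals that pass a rejection sampling loop on the first attempt. Existing methods for weighting such proposals either run the original loop anyway or risk infinite variance. We ask whether enough training could remove this cost, and show that it cannot. For every sampler with nonnegative weights whose correctness does not depend on its training, the weighted running time dominates that of the original program in the Laplace transform order. This gives an exact formula for the least cost per effective sample of every black-box program, including programs with nested loops. When acceptance probabilities are fixed, perfect training yields at most $4/\pi$ effective samples for the cost of one forward run, and this constant is sharp. For a single loop we prove that the Laplace order is the only constraint on the joint law of weight and running time. We also give an exact sampler that takes precisely $\lceil 1/p(A)\rceil$ steps when its training is right, and fewer than three times the usual expected number when it is wrong.

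## 1 INTRODUCTION

Simulators written in universal probabilistic programming languages often contain rejection sampling loops, which redraw a variable until a predicate holds. Inference compilation (Le et al., 2017) trains a proposal for each random choice of such a program, and a well-trained proposal is accepted almost immediately. One might hope that training pays for the loop once, so that inference no longer has to.

Naderiparizi et al. (2022) showed that the naive weight, a product of likelihood ratios over all iterations, can have infinite variance. Their remedy, amortized rejection sampling (ARS), uses a correction factor that includes an estimate of $1/p(A\mid x)$, the reciprocal of the prior acceptance probability. This estimate comes from running the original loop. They also describe a proposal trained on rejected as well as accepted draws, and note that it can be wasteful because it keeps rejecting. Both methods therefore still pay for the loop at every sample. We ask whether this is necessary: *how fast can a perfectly trained, correctly weighted sampler get through a rejection loop?*

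Earlier work optimizes particular families of estimators. Blanchet et al. (2015) and Moka et al. (2019) tune randomly truncated series for a reciprocal mean. Lew et al. (2022) derive ARS within a general auxiliary-variable framework. Lipkin et al. (2025) obtain weights from loops that never test the same value twice. Within importance sampling, it is known that the best proposal per unit of work is inversely proportional to the square root of the cost (Prangle, 2016, Corollary 1; see also Cugini et al., 2026). None of these results excludes a much faster algorithm of another kind. Lower bounds for rejection sampling, such as those of Block and Polyanskiy (2023), concern algorithms that select among draws from a given proposal. They do not cover a sampler that has already learned the acceptance region and can evaluate the predicate wherever it likes.

In this paper we answer the question for all such samplers. Theorem 1 bounds their running time at each individual program, and Theorem 3 gives the optimal cost per effective sample. Theorems 5 and 6 show that the running time can be reshaped in every way that this bound permits. Theorem 7 extends the optimal cost to arbitrary programs. Figure 1 previews the sampler that attains the bound. The lower bound starts from the observation that nonnegative weights cannot cancel, which Jacob and Thiery (2015) used to prove that certain unbiased estimators do not exist.

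```
(a) Original program          (b) Tilted sampler
x ~ p(x)                      draw a whole predicted run (x, z^1, ..., z^L)
repeat                          from the posterior tilted by 1/sqrt(L)
    z ~ p(z|x)                replay it against the real predicate c
until c(x,z)                  weight by likelihood * prior / proposal
observe y under p(y|x,z)
```

**Figure 1:** For continuous $z$, sampler (b), mixed with a little of the prior, comes arbitrarily close to the largest effective sample size per evaluation of $c$ that any valid sampler for (a) can have.

## 2 PROBLEM FORMULATION

We begin with the program in Figure 1a. The variables take values in standard Borel spaces and may be discrete or continuous. The likelihood $\ell(x,z)=p(y\mid x,z)$ is bounded.

**Definition 1 (The program).** A *predicate* is a measurable $\{0,1\}$-valued function $c(x,z)$ whose acceptance probability under $p(\cdot\mid x)$ is bounded away from zero in $x$. The *tape* is $\omega=(x,z^1,z^2,\dots)$, with $x\sim p$ and the $z^k$ i.i.d. from $p(\cdot\mid x)$. We write $\mathbb E_p$ for expectation over the tape. Let $L=\min\{k:c(x,z^k)=1\}$, and let $D$ be the number of distinct values among $z^1,\dots,z^L$. The target is
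$$\gamma_c(f)=\mathbb E_p[\ell(x,z^L)f(x,z^L)].$$

Thus $D$ is the number of evaluations of $c$ made by a loop that caches its answers. If $p(\cdot\mid x)$ has no atoms, then $D=L$ almost surely.

**Definition 2 (Valid sampler).** A *sampler* is a randomized algorithm that can access $c$ only by evaluating it at pairs of its choice. Each evaluation is a *check*. For every predicate, the sampler halts almost surely after some number $N$ of checks and returns a pair $(x,z)$ with a weight $W\ge0$. If $W>0$, the returned pair must have been checked and accepted. The sampler is *valid* if
$$\mathbb E_c[Wf(x,z)]=\gamma_c(f)$$
for every predicate $c$ and every bounded measurable $f$.

We model training by fixing a predicate $c_0$ and letting the sampler depend on $c_0$, $p$ and $\ell$ in any way. All computation other than checks is free, so the sampler may know the posterior under $c_0$ exactly. Validity says that if the training is wrong, meaning $c\ne c_0$, the sampler may lose efficiency but not correctness. Naive weighting and ARS both have this property when their proposals have full support.

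We measure performance in the most favorable case, $c=c_0$, and drop the subscript there. Let $Z=\gamma(1)$, assumed positive, and let $\mathbb E_{\rm post}[\,\cdot\,]=\mathbb E_p[\ell\,\cdot\,]/Z$ be the posterior expectation over whole runs. For bounded $f$ with $\gamma(|f|)>0$, define the work-normalized second moment (compare Glynn and Whitt, 1992)
$$\mathcal C_f=\frac{\mathbb E[N]\;\mathbb E[W^2f^2]}{Z^2}.$$
Over many independent runs, $\mathcal C_1$ is the number of checks per unit of effective sample size (ESS). If $f$ has posterior mean zero, $\mathcal C_f$ is the asymptotic variance of its self-normalized estimate multiplied by the number of checks.

A sampler that trusted its training would have $\mathcal C_1=1$. A valid sampler must also allow for an accepted region that training missed, because such a region would lower the correct weight of every other point. The following theorem says how hard it must look.

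**Theorem 1.** *For every valid sampler, every bounded measurable $f\ge0$ and every $s\in[0,1]$,*
$$\mathbb E\big[Wf\,s^N\big]\le\mathbb E_p\big[\ell f\,s^D\big].\tag{1}$$

The proof is given in Appendix A.1.

The two sides of (1) agree at $s=1$. So, after weighting, $N$ dominates the posterior law of $D$ in the Laplace transform order. This holds for every $c_0$, and for samplers whose checks are adaptive or bear no resemblance to a run of the program.

## 3 APPROACH

We first convert Theorem 1 into the optimal cost per effective sample. We then prove a converse to it.

### 3.1 The optimal cost

The matching sampler applies the square-root rule to the whole tape and adds a defensive mixture (Hesterberg, 1995).

**Definition 3 (Tilted weighting).** Fix $\eta\in(0,1)$. Using $c_0$ to compute $z^L$ and $D$ from a tape, put
$$H=\mathbb E_p\!\left[\frac{\ell|f|}{\sqrt D}\right],\qquad u(\omega)=(1-\eta)\frac{\ell|f|}{H\sqrt D}+\eta .$$
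Draw a tape from the law with density $u$ relative to the prior. Run the loop on this tape with the real predicate $c$, caching answers. Return its output $(x,z)$ with weight $W=\ell(x,z)/u(\omega)$.

This is importance sampling on the tape with a positive density, so it is valid. Its weights are at most $\sup\ell/\eta$ for every predicate.

To interpret its cost we need a property of $D$, proved in Appendix A.2. In the terminology of Klefsjö (1983), it says that $D$ belongs to the $\mathcal L$-class.

**Lemma 2.** *Let $d(x)=\mathbb E_p[D\mid x]$. For all $\lambda\ge0$,*
$$\mathbb E_p[e^{-\lambda D}\mid x]\le\frac1{1+\lambda d(x)}.$$

**Theorem 3.** *The infimum of $\mathcal C_f$ over valid samplers is*
$$\mathcal C_f^*=\Big(\mathbb E_{\rm post}\big[|f|\sqrt D\big]\Big)^2,\tag{2}$$
*and tilted weighting approaches it as $\eta\to0$. Moreover,*
$$\frac\pi4\le\frac{\mathcal C_f^*}{\big(\mathbb E_{\rm post}[|f|\sqrt{d(x)}]\big)^2}\le1,\tag{3}$$
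*and the constant $\pi/4$ cannot be increased.*

*Proof.* We use two elementary integrals, valid for $t\ge0$:
$$\int_0^\infty\frac{1-e^{-\lambda t}}{\lambda^{3/2}}\,d\lambda=2\sqrt{\pi t},\qquad\int_0^\infty\frac{\lambda t}{1+\lambda t}\,\frac{d\lambda}{\lambda^{3/2}}=\pi\sqrt t.\tag{4}$$
Let $J=\mathbb E_p[\ell|f|\sqrt D]$. Validity gives $\mathbb E[W|f|]=\mathbb E_p[\ell|f|]$, so Theorem 1 implies
$$\mathbb E\big[W|f|(1-e^{-\lambda N})\big]\ge\mathbb E_p\big[\ell|f|(1-e^{-\lambda D})\big].$$
Integrating against $\lambda^{-3/2}\,d\lambda$ gives $\mathbb E[W|f|\sqrt N]\ge J$. By Cauchy–Schwarz, $\mathbb E[N]\,\mathbb E[W^2f^2]\ge J^2$.

For tilted weighting,
$$\mathbb E[W^2f^2]=\mathbb E_p\!\left[\frac{\ell^2f^2}{u}\right]\le\frac{HJ}{1-\eta},\qquad\mathbb E[N]=\mathbb E_p[uD]=(1-\eta)\frac JH+\eta\,\mathbb E_p[D].$$
The product is at most $J^2+\frac{\eta}{1-\eta}HJ\,\mathbb E_p[D]$, which tends to $J^2$. This proves (2).

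Given $x$, the accepted value is independent of the rejected values, and hence of $D$. It therefore suffices for (3) to show that
$$\tfrac12\sqrt{\pi d(x)}\le\mathbb E_p[\sqrt D\mid x]\le\sqrt{d(x)}.$$
The first inequality follows from Lemma 2 and (4). The second is Jensen's inequality.

For sharpness, take an atomless loop with constant acceptance probability $a\to0$. Then $d=1/a$, and $aL$ has mean one and converges in law to a standard exponential variable. Hence $\mathbb E_p\sqrt{aL}\to\Gamma(3/2)=\sqrt\pi/2$. ∎

If $d(x)=d$ is constant, every effective sample therefore costs at least $\pi d/4$ checks.

**Training proposals.** When $c=c_0$, the factor $1/u$ is the likelihood ratio of the entire run, including its rejected draws. The optimal sampler thus uses naive weighting, with a proposal that may change from one iteration to the next. For $f=1$ and $\eta=0$, this proposal maximizes $\mathbb E[D^{-1/2}\log q(\text{run}\mid y)]$ over $q$, where the expectation is over runs and observations drawn from the model. This is the inference compilation objective with the rejected draws kept and each training run weighted by $D^{-1/2}$.

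### 3.2 Which running times are possible

Call a loop *isolated* if there is no $x$, the likelihood is $\ell\equiv1$, and $p$ has no atoms. Let $A$ and $A_c$ be the acceptance sets of $c_0$ and $c$. Assume $a=p(A)\in(0,1)$, and put $\rho=(1-a)/a$.

A *probe* draws from $p(\cdot\mid\overline A)$ and checks the draw. It is a *hit* if the draw is accepted, which shows that the training was wrong. Let $s$ be the unknown probability that a probe misses, and define
$$g(s)=\frac1{1+\rho(1-s)}=\frac{a}{1-(1-a)s}.$$
This is also the generating function of $L-1$ under $c_0$.

A *gate* is a procedure that makes probes, uses only their Boolean outcomes, and almost surely ends by *opening* or *closing*. It may close only after a hit, and it must open with probability $g(s)$ for every $s\in[0,1]$.

**Algorithm 1 (Sampling through a gate).**

1. Run the gate. If it closes, return the value of its first hit.
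2. Draw $z\sim p(\cdot\mid A)$ and check it. Return $z$ if it is accepted. Otherwise go to step 1.

**Lemma 4.** *For every gate and every predicate $c$, Algorithm 1 returns an exact draw from $p(\cdot\mid A_c)$. The expected number of rounds is $a/(g(s)\,p(A_c))$.*

*Proof.* In one round, step 2 returns points of $A_c\cap A$ with density $g/a$ relative to $p$. Suppose $s<1$. Given the Boolean outcomes, the first hit has law $p(\cdot\mid A_c\setminus A)$, and $p(A_c\setminus A)=(1-a)(1-s)$. So step 1 returns points of $A_c\setminus A$ with density
$$\frac{1-g}{(1-a)(1-s)}=\frac{\rho g}{1-a}=\frac ga.$$
If $s=1$, this set is null and the gate always opens. In both cases a round returns each point of $A_c$ with the same density $g/a$, which proves both claims. ∎

The following gate has a deterministic running time when there are no hits. Let $k=\lceil\rho\rceil$. A *scan* makes probes until the first hit, up to a maximum of $k$. Its *score* $v\in[0,k]$ is the index of the hit, or $k-\rho$ if there is none.

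**Algorithm 2 (Fixed-time gate).**

1. Scan. If there is no hit, open.
2. With probability $\rho/(\rho+k)$, close.
3. Otherwise scan again and open with probability $v/k$. If the gate has not opened, go to step 2.

Steps 2 and 3 are an instance of the two-coin algorithm (Gonçalves et al., 2017).

**Theorem 5.** *For an isolated loop, Algorithm 1 with the gate of Algorithm 2 is exact for every predicate. It makes exactly $\lceil1/a\rceil$ checks when $c=c_0$, and fewer than $3/p(A_c)$ checks in expectation for every $c$. No valid sampler has $N<\lceil1/a\rceil$ almost surely when $c=c_0$.*

*Proof.* A scan has mean length $\sigma=\sum_{j=0}^{k-1}s^j$ and mean score $\bar v=\sigma-\rho s^k$. Since $1-s^k=(1-s)\sigma$,
$$\rho+\bar v=\sigma+\rho(1-s^k)=\sigma/g.\tag{5}$$
One pass through steps 2 and 3 closes with probability $\rho/(\rho+k)$ and opens with probability $\bar v/(\rho+k)$. The procedure therefore halts almost surely, and closes with probability
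$$(1-s^k)\frac\rho{\rho+\bar v}=(1-s)\rho g=1-g.$$
So it is a gate, and Lemma 4 gives exactness. When $c=c_0$ there are no hits, and the sampler makes $k+1=\lceil1/a\rceil$ checks.

For general $c$, the number of passes after step 2 is first reached has mean $(\rho+k)/(\rho+\bar v)$. Each pass makes $k\sigma/(\rho+k)$ probes on average. By Wald's identity and (5), the passes make $kg$ probes in total on average. A round therefore has mean cost $\sigma+(1-s^k)kg+g$. By Lemma 4 and Wald's identity again,
$$\mathbb E_c[N]=\frac a{p(A_c)}\Big(\rho+\bar v+(1-s^k)k+1\Big)\le\frac{1+2ak}{p(A_c)}<\frac3{p(A_c)},$$
where we used $\bar v\le k<1/a$.

Finally, Theorem 1 gives $\mathbb E[W(1-s^N)]\ge\mathbb E_p[1-s^L]$. Dividing by $1-s$ and letting $s\uparrow1$ gives $\mathbb E[WN]\ge1/a$. Since $\mathbb E[W]=1$ and $N$ is an integer, the last claim follows. ∎

Other gates realize, in the limit, every law that Theorem 1 allows. We use the following theorem of Keane and O'Brien (1994). Let $S\subseteq(0,1)$, and let $h:S\to(0,1)$ be continuous with $\min\{h(r),1-h(r)\}\ge\min\{r,1-r\}^m$ for some integer $m$. Then there is an algorithm that, given independent coins of unknown bias $r\in S$, halts almost surely and returns a coin of bias $h(r)$.

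**Theorem 6.** *Consider an isolated loop. Let $\mu$ be a law of pairs $(w,n)\in[0,\infty)\times\{1,2,\dots\}$ with $\int w\,d\mu=1$. Then $\mu$ is a total variation limit of the laws of $(W,N)$ under $c_0$ of valid samplers if and only if*
$$\int w\,s^n\,d\mu\le\frac{as}{1-(1-a)s}\qquad\text{for all }s\in[0,1].\tag{6}$$
*If $w=1$ almost surely under $\mu$, the samplers can be chosen to be exact and unweighted for every predicate.*

*Proof.* For necessity, apply Theorem 1, replace $W$ by $\min(W,m)$, pass to the limit of the laws, and let $m\to\infty$.

For sufficiency, fix $\eta\in(0,1)$. Let $\mu_\eta$ be the mixture of $\mu$, with probability $1-\eta$, and the law of $(1,L+1)$, with probability $\eta$. Then
$$\psi(s)=\int w\,s^{n-1}\,d\mu_\eta$$
is the generating function of a random integer $K\ge0$. By (6), $\psi(s)\le(1-\eta+\eta s)g(s)$. On $[0,1)$, define the continuous function $h=(g-\psi)/(1-\psi)$. It satisfies
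$$h\ge g-\psi\ge\eta a(1-s),\qquad 1-h\ge1-g\ge(1-a)(1-s).$$
Combining a probe with a fair coin gives a coin of bias $r=(1+s)/2\in[1/2,1)$, for which $\min\{r,1-r\}=(1-s)/2$. The Keane–O'Brien theorem therefore lets us turn probes into a coin of bias $h(s)$ whenever $s<1$.

Now draw $K$ and make $K$ probes. Open if there is no hit. Otherwise use fresh probes to open with probability $h(s)$, and close with the remaining probability. The total opening probability is $\psi+(1-\psi)h=g$, so this is a gate, and Algorithm 1 with it is exact.

To introduce weights, draw $(w,n)\sim\mu_\eta$. Run this exact sampler with the $K$ of its first round set to $n-1$, and return the result with weight $w$. Under the measure $w\,d\mu_\eta$, the variable $n-1$ has the law of $K$, so the weighted sampler is valid. When $c=c_0$ it makes exactly $n$ checks. The law of $(W,N)$ is then $\mu_\eta$, which is within $\eta$ of $\mu$. ∎

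## 4 EXAMPLES

We evaluate $\mathcal C_1$ for the loops studied by Naderiparizi et al. (2022), taking each loop on its own. All are atomless and have a constant acceptance probability $a$. The values below come from formulas, not from simulation. We compare three methods.

- **Optimal.** By Theorem 3, $\mathcal C_1^*=\big(\sum_{n\ge1}a(1-a)^{n-1}\sqrt n\big)^2$.
- **Full-trace training.** The proposal of Naderiparizi et al. that is trained perfectly on accepted and rejected draws has constant weights and acceptance probability $a$. So $\mathcal C_1=1/a$.
- **ARS.** With $M$ auxiliary prior loops, ARS makes at least $2+M/a$ checks on average. Its weight contains an independent average of $M$ geometric variables, so $\mathbb E[W^2]/Z^2\ge1+(1-a)/M$. The product is smallest at $M=1$. Hence $\mathcal C_1\ge(2+1/a)(2-a)$ for every proposal.

| Loop | $a$ | Optimal | Full-trace training | ARS (lower bound) |
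|---|---|---|---|---|
| Marsaglia | $\pi/4$ | 1.225 | 1.273 | 3.976 |
| Beta–Bernoulli, $\alpha=\beta=2$ | $2/3$ | 1.410 | 1.500 | 4.667 |
| Mini-SHERPA | $1/2$ | 1.815 | 2.000 | 6.000 |
| Beta–Bernoulli, $\alpha=\beta=10$ | 0.2838 | 3.035 | 3.524 | 9.480 |
| Rare acceptance | $a\to0$ | $\sim\pi/(4a)$ | $1/a$ | $\sim2/a$ |

**Table 1:** Checks per effective sample.

Full-trace training, despite its rejections, is within a factor $4/\pi$ of every valid sampler. For rare acceptance, tilted weighting improves on the best tuning of ARS by a factor of at least $8/\pi\approx2.55$ in the limit. For the Mini-SHERPA loop, Theorem 5 gives an exact sampler that always makes two checks when its training is right.

**Reusing one proposal.** Suppose naive weighting uses the same proposal $q$ in every iteration, with $q(A)=b$. Then
$$\mathbb E[W^2]=\int_A\frac{\ell^2p^2}q\;\sum_{j\ge0}\left(\int_{\overline A}\frac{p^2}q\right)^j.$$
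By Cauchy–Schwarz, the two integrals are at least $a^2Z^2/b$ and $(1-a)^2/(1-b)$. Finite variance therefore requires $b<2a-a^2$, and in that case
$$\mathcal C_1\ge\frac{a^2(1-b)}{b^2(2a-a^2-b)}.$$
As $a\to0$, the minimum over $b$ is asymptotic to $27/(32a)$, which exceeds $\pi/(4a)$. Naive weighting with a single proposal cannot reach the optimum.

## 5 IMPLEMENTATION

An inference engine for a universal language can pause a program, fork it, and resume it with values of its own choice. We now show that these operations cannot beat (2), whatever the control flow.

A *trace* is a finite sequence of real numbers. A *program* is a measurable map that assigns to each trace one of three actions:

- `draw(ν)` appends a draw from the distribution $\nu$ to the trace.
- `retry(j)` cuts the trace back to its first $j$ entries, where $j$ is less than its length.
- `return(ℓ)` halts, with the trace as output and $\ell$ as its likelihood.

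Execution starts at the empty trace, whose action is a known `draw`. Programs must halt almost surely and have bounded likelihoods. A rejection is a `retry` back to the start of the loop, so this covers nesting, branching and recursion.

A check is now an evaluation of the program's map at any nonempty trace. This is at least as powerful as forking and resuming. A sampler is valid if it has nonnegative weights and is correctly weighted for every program. Let $D$ be the number of distinct nonempty traces that a forward run visits. The sampler is trained on one program, for which we assume $Z>0$ and $\mathbb E_p[D]<\infty$.

Call a program *homogeneous* if it is a finite composition of atomless draws, sequencing and rejection loops, followed by a likelihood, and the acceptance probability of each loop does not depend on the state in which the loop is entered. The distributions and predicates themselves may depend on that state.

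**Theorem 7.** *Inequality (1) and formula (2) hold for every program. For a homogeneous program,*
$$\tfrac\pi4\,\mathbb E_p[D]\le\mathcal C_1^*\le\mathbb E_p[D].$$

The proof is given in Appendix A.3.

The factor $4/\pi$ is therefore a limit for the whole program. It does not compound over loops or over levels of nesting.

## 6 DISCUSSION

We have determined the least cost per effective sample of a black-box probabilistic program under nonnegative weighting. Training can remove all of the inefficiency caused by the likelihood, but at most a fraction $1-\pi/4$ of the cost of a loop with fixed acceptance probability. It can, however, remove all of the randomness in that loop's running time.

Appendix B examines the assumptions. The bound survives self-normalization and the sharing of checks between particles, provided the state $x$ is continuous and second moments are bounded. A bound with constant $\pi^2/16$ survives when the acceptance set is known to consist of at most two intervals. Signed weights do escape the bound.

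Our upper bounds count only checks and assume perfect training. They show that the lower bounds are exact, but do not predict the running time of a trained network. Theorem 6 covers a single isolated loop, and we leave its extension to general programs open.

## A PROOFS

Every standard Borel space has a sequence of finite measurable partitions, each refining the previous one, that separates points. We call this a *separating sequence*.

### A.1 Proof of Theorem 1

**Lemma 8.** *Let $X$ and $Y$ be random finite subsets of a standard Borel space, accompanied by integrable weights $U\ge0$ and $U'\ge0$. Suppose that*
$$\mathbb E[U;\,X\cap B=\emptyset]\le\mathbb E[U';\,Y\cap B=\emptyset]$$
*for every measurable $B$. Then $\mathbb E[Us^{|X|}]\le\mathbb E[U's^{|Y|}]$ for all $s\in[0,1]$.*

*Proof.* Take the $m$-th partition of a separating sequence, and put each cell into $B$ independently with probability $1-s$. Averaging the hypothesis over the finitely many choices of $B$ gives
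$$\mathbb E[Us^{|X|_m}]\le\mathbb E[U's^{|Y|_m}],$$
where $|X|_m$ is the number of cells that meet $X$. A finite set has $|X|_m=|X|$ for all large $m$. Dominated convergence completes the proof. ∎

*Proof of Theorem 1.* Replacing $f$ by $fc_0$ changes neither side of (1), so assume that $f$ vanishes on $\{c_0=0\}$. Under $c_0$, let $X$ be the set of rejected pairs that the sampler checks, and let $Y$ be the set of pairs that the original loop rejects.

Fix a measurable $B\subseteq\{c_0=0\}$ and consider the predicate $c_B=c_0+\mathbf 1_B$. Run the sampler under $c_0$ and under $c_B$ with the same internal randomness. If $X\cap B=\emptyset$, the two runs receive the same answers and coincide. Since $Wf\ge0$ on all other runs,
$$\mathbb E[Wf;\,X\cap B=\emptyset]\le\mathbb E_{c_B}[Wf]=\gamma_{c_B}(f).\tag{7}$$

Next run the original loop under both predicates on the same tape. If $Y\cap B=\emptyset$, the outputs agree. Otherwise the loop for $c_B$ stops at a point of $B$, where $f=0$. Therefore
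$$\gamma_{c_B}(f)=\mathbb E_p[\ell f;\,Y\cap B=\emptyset].$$
Lemma 8, applied on the space $\{c_0=0\}$, gives $\mathbb E[Wfs^{|X|}]\le\mathbb E_p[\ell fs^{|Y|}]$. Finally, $|Y|=D-1$, and $N\ge|X|+1$ whenever $W>0$. Multiplying by $s$ gives (1). ∎

### A.2 Proof of Lemma 2

Fix $x$. Write $a$ for the acceptance probability and $d=d(x)$. Let $p_1,p_2,\dots$ be the masses of the rejected atoms, and let $p_0$ be the remaining rejected mass.

Make the draws at the times of a unit-rate Poisson process. The time $T$ of the first acceptance is exponential with rate $a$ and is independent of the process of rejected draws. Given $T=t$, the count $D-1$ is a sum of independent terms: a Poisson variable of mean $p_0t$ and Bernoulli variables of means $1-e^{-p_it}$. For $s\in[0,1]$, the inequality $1-\theta\le e^{-\theta}$ then gives
$$\mathbb E[s^{D-1}\mid T]\le\varphi(m(T)),$$
where
$$\varphi(v)=e^{-(1-s)v},\qquad m(t)=p_0t+\sum_{i\ge1}(1-e^{-p_it}).$$

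We compare $m(T)$ with an exponential variable by the single-crossing argument of Karlin and Novikoff (1963). The function $m$ is nondecreasing and concave, with $m(0)=0$ and $\mathbb E[m(T)]=d-1$. So $\Delta(t)=(d-1)at-m(t)$ is convex, with $\Delta(0)=0$ and $\mathbb E[\Delta(T)]=0$. Hence there is a $t_0\ge0$ such that $\Delta\le0$ on $[0,t_0]$ and $\Delta\ge0$ on $[t_0,\infty)$.

Since $\varphi$ is convex and $\varphi'\circ m$ is nondecreasing,
$$\varphi((d-1)at)-\varphi(m(t))\ge\varphi'(m(t))\,\Delta(t)\ge\varphi'(m(t_0))\,\Delta(t).$$
Taking expectations gives
$$\mathbb E[s^{D-1}]\le\mathbb E[\varphi((d-1)aT)]=\frac1{1+(1-s)(d-1)}.$$
Set $s=e^{-\lambda}$ and multiply by $s$ to obtain
$$\mathbb E[e^{-\lambda D}]\le\frac1{1+(e^\lambda-1)d}\le\frac1{1+\lambda d}.\qquad∎$$

### A.3 Proof of Theorem 7

Let $X$ be the set of traces that the sampler checks, and let $Y$ be the set of nonempty traces that a forward run visits. For a measurable set $B$ of nonempty traces, change the program's action on $B$ to `return(0)`, so that it leaves all loops and ends with zero likelihood.

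The modified program halts almost surely, and its target is $f\mapsto\mathbb E_p[\ell f;\,Y\cap B=\emptyset]$. The coupling used for (7) gives
$$\mathbb E[Wf;\,X\cap B=\emptyset]\le\mathbb E_p[\ell f;\,Y\cap B=\emptyset].$$
Since $N\ge|X|$ and $D=|Y|$, Lemma 8 gives (1).

Take the tape to be a sequence of independent uniform variables that supply the draws through their quantile functions. Definition 3 and the proof of (2) then apply unchanged.

In a homogeneous program, $D$ is almost surely the total number of draws. We claim that the number of draws $C$ made by any block of the program has three properties:

1. Its law does not depend on the trace at entry.
2. Given that trace, it is independent of the values that the block keeps.
3. It satisfies $\mathbb E[e^{-\lambda C}]\le1/(1+\lambda\mathbb E[C])$.

We argue by induction on the block. A single draw has $C=1$, and $e^{-\lambda}\le1/(1+\lambda)$.

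For two blocks in sequence, properties 1 and 2 make the two counts independent of each other and of all kept values. This gives properties 1 and 2 for their sum. If their means are $m_1$ and $m_2$, property 3 follows from $(1+\lambda m_1)(1+\lambda m_2)\ge1+\lambda(m_1+m_2)$.

For a loop with acceptance probability $a$, the counts of the iterations are i.i.d. and independent of the iterations' values. Those values determine the number of iterations, which is geometric with parameter $a$ and independent of the accepted value. This gives properties 1 and 2. If the body has mean count $m$ and Laplace transform $\phi\le1/(1+\lambda m)$, then
$$\mathbb E[e^{-\lambda C}]=\frac{a\phi}{1-(1-a)\phi}\le\frac1{1+\lambda m/a}.$$
Since $\mathbb E[C]=m/a$, this is property 3.

By property 2 for the whole program, $\mathbb E_{\rm post}\sqrt D=\mathbb E_p\sqrt D$. Property 3 and (4) give the lower bound on $\mathcal C_1^*$, and Jensen's inequality gives the upper bound. ∎

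## B A DISCUSSION OF THE ASSUMPTIONS

### B.1 Sharing and self-normalization

If a loop is known not to depend on $x$, its correction factor can be shared among particles or cancelled by self-normalization. Neither device helps when the predicate may depend on a continuous state.

Let a sampler return finitely many triples $(x_i,z_i,W_i)$, with $W_i\ge0$ and each pair checked and accepted. The particles may interact in any way. Merge particles with the same state by writing $W(x)=\sum_{i:x_i=x}W_i$.

**Proposition 9.** *Suppose that $\mathbb E_c\sum_iW_if(x_i,z_i)=\kappa_c\gamma_c(f)$ for all $c$ and all bounded $f$, with constants $0<\kappa_c<\infty$. Assume one of the following:*

1. *$\kappa_c=1$ for all $c$.*
2. *$p(dx)$ has no atoms, and there is a $V<\infty$ such that $\mathbb E_c(\sum_iW_i)^2\le V\kappa_c^2$ for all $c\ge c_0$.*

*Then*
$$\frac{\mathbb E[N]\;\mathbb E\sum_xW(x)^2}{(\kappa_{c_0}Z)^2}\ge\big(\mathbb E_{\rm post}\sqrt D\big)^2.$$

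*Proof.* Rescale so that $\kappa_{c_0}=1$, and assume $\mathbb E[N]<\infty$. For a measurable set $F$ of states, let $\gamma(F)$ be its target mass. Let $\nu(F)$ be the expected number of checks with state in $F$, so that $\nu$ is a finite measure. Let $R(F)$ be the number of distinct rejected pairs checked with state in $F$.

Take $B\subseteq\{c_0=0,\ x\in F\}$. The coupled runs under $c_0$ and $c_B$ differ with probability at most $\nu(F)$, and the two targets agree on $\overline F$. In case 2, Cauchy–Schwarz therefore gives
$$\kappa_{c_B}\gamma(\overline F)\le\gamma(\overline F)+\kappa_{c_B}\sqrt{V\nu(F)}.$$
Fix $\varepsilon\in(0,1)$. In case 2, call $F$ *good* if $\sqrt{V\nu(F)}<\varepsilon\gamma(\overline F)$. In case 1, call every $F$ good. For good $F$ we have $\kappa_{c_B}\le1/(1-\varepsilon)$ for all such $B$. The proof of Theorem 1, with $f=\mathbf 1_Fc_0$, then yields
$$\mathbb E\sum_iW_i\mathbf 1_F(x_i)\,s^{R(F)}\le\frac{\mathbb E_p[\ell\,\mathbf 1_F(x)\,s^{D-1}]}{1-\varepsilon}.$$
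For any other $F$, the left side is at most $\gamma(F)$.

Sum over the cells of a partition in a separating sequence, and pass to the limit. The cell containing $x$ decreases to $\{x\}$. In case 2, $\gamma$ has no atoms in $x$ and $\nu$ has at most countably many, so this cell is eventually good for $\gamma$-almost every $x$. The total contribution of the other cells therefore tends to zero. Letting $\varepsilon\to0$ and multiplying by $s$ gives
$$\mathbb E\sum_xW(x)\,s^{N(x)}\le\mathbb E_p[\ell s^D],$$
where $N(x)$ counts the checks with state $x$.

By (4), $\mathbb E\sum_xW(x)\sqrt{N(x)}\ge\mathbb E_p[\ell\sqrt D]$. Cauchy–Schwarz and $\sum_xN(x)=N$ complete the proof. ∎

### B.2 Simple predicates

Lemma 8 uses finely scattered perturbations. A bound of the same order needs only very simple ones.

**Proposition 10.** *Consider the isolated loop with $p$ uniform on $[0,1]$ and $A=[0,a]$. Suppose a sampler is required to be correctly weighted only for acceptance sets that are unions of at most two intervals. Then*
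$$\mathcal C_1\ge\frac{\pi^2}{16}\cdot\frac{1-a}a.$$

*Proof.* Join the ends of $(a,1]$ to form a circle. Let $B$ be a uniformly rotated arc covering a fraction $\delta\in(0,1)$ of it. Then $A\cup B$ is a union of at most two intervals, so (7) with $f=c_0$ gives
$$\mathbb E[W;\,X\cap B=\emptyset]\le\frac1{1+\rho\delta}.$$
The arc meets $X$ with probability at most $\min(1,N\delta)$. Since $\mathbb E[W]=1$,
$$\mathbb E[W\min(1,N\delta)]\ge\frac{\rho\delta}{1+\rho\delta}.$$
This also holds for $\delta\ge1$, where the left side equals one. Integrating against $\delta^{-3/2}\,d\delta$ gives $4\,\mathbb E[W\sqrt N]\ge\pi\sqrt\rho$. Now apply Cauchy–Schwarz. ∎

### B.3 Checking the returned value

For an isolated loop, validity already forces the sampler to check the value it returns. Suppose that, with positive probability, it returns an unchecked value with $W>0$. Then there is a cell $C$ in a separating sequence, with $p(C)<a$, such that with positive probability $W>0$, the returned value lies in $C$, and no check lies in $C$. On this event the sampler behaves identically for the acceptance set $A\setminus C$. It then gives positive weight to a rejected region, which contradicts validity.

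### B.4 Signed weights

Nonnegativity cannot be dropped. Consider the following sampler for an isolated loop, which uses a correction of the kind found in multifidelity methods (Prescott and Baker, 2020). Draw a tape, and let $z_0$ be the output of the loop for $c_0$ on it.

- With probability $1-\eta$, return $z_0$ with weight $c(z_0)/(1-\eta)$.
- With probability $\eta$, run the real loop on the same tape to obtain $z$. If $z=z_0$, return weight zero. Otherwise return, with equal probabilities, either $z$ with weight $2/\eta$ or $z_0$ with weight $-2c(z_0)/\eta$.

If $z=z_0$, then $c(z_0)=1$. So for every predicate,
$$\mathbb E_c[Wf]=\mathbb E[c(z_0)f(z_0)]+\mathbb E[f(z)-c(z_0)f(z_0)]=\gamma_c(f).$$
When $c=c_0$,
$$\mathcal C_1=\frac{1-\eta+\eta/a}{1-\eta},$$
which tends to one as $\eta\to0$. The price is that, for any predicate under which $z\ne z_0$ with positive probability, the variance grows like $1/\eta$.
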